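# The Price of Robustness in Clustering From Inconsistent Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner clusters $n$ items by repeatedly asking a noisy oracle whether two items belong together. In the model of Gupta, Staar and de Sainte Marie (2024), the answer is "yes" with unknown probability $p$ inside a cluster and $q<p$ across clusters. Their experiments suggest some tolerance to pair-dependent deviations of size $\eta$ from these rates. We determine how far this tolerance extends for worst-case deviations, and study what it costs.

If the number of clusters $k$ is unknown, recovery can be guaranteed exactly when $\eta<(p-q)/4$. If $k$ is known, every $\eta<(p-q)/2$ can be tolerated, but the guarantee has a price even on instances with no deviations. For $p,q$ bounded away from $0$ and $1$ and clusters of at least three items, tolerance $\theta=2\eta/(p-q)$ and error probability $\delta$ force $\Omega(\min\{k,(1-\theta)^{-2}\}\,n\ln(1/\delta)/(p-q)^2)$ queries. For fixed known $k$, fixed $0<q<p<1$ and clusters of linear size, we find the optimal cost on these instances up to a factor $1+o(1)$, as $n\to\infty$ and $\delta\to0$ at any relative rate.

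## 1 INTRODUCTION

In *query-based clustering*, a learner recovers a hidden partition by asking whether pairs of items share a cluster. Gupta et al. (2024) study an *inconsistent* oracle, which answers every query afresh. It says "yes" with probability $p$ inside a cluster and $q<p$ across clusters. The learner is told none of $p$, $q$ and $k$, so it calibrates itself by comparing pairs with one another. With probability $1-\delta$, their algorithm `QBClusterH` succeeds within $O\big(\frac{nk}{(p-q)^2}\ln\frac{n^2k^2}{\delta(p-q)^2}\big)$ queries.

Real oracles have more than two response rates. In their example of taxonomists comparing plants, some pairs of specimens will be harder than others. Gupta et al. test this by adding a random perturbation from $[-\eta,\eta]$ to the rate of each pair. They observe no errors up to $\eta=(p-q)/4$, give a heuristic explanation, and warn that hierarchical perturbations may behave worse. They prove no guarantee for this setting.

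Misspecification interacts with self-calibration. A learner that knows $p$ and $q$ can compare every rate with their midpoint. Without them, it must allow for a boundary between "same" and "different" that lies close to the rates it has been treating as "same". A good match between an item and one cluster then no longer excludes a better match with another. We quantify this effect.

**Contributions and Results:** Call an algorithm *$\theta$-robust* if it is correct with probability $1-\delta$ for all $p,q$ and all perturbations of size at most $\theta(p-q)/2$.

**1)** In Section 3.1, we show that a $\theta$-robust algorithm pays a factor
$$F_\theta=\min\big\{(1+\theta\sqrt{k-1})^2,\ (1-\theta)^{-2}\big\}$$
on *unperturbed* instances with clusters of at least three items. Gupta et al. (Remark 4.2) bound the penalty for not knowing $p$ and $q$ by a factor of four in their exact model. For robust algorithms, the penalty can be of order $k$.

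**2)** In Sections 4 and 5, we match a refined lower bound on unperturbed instances, including its leading constant. This needs fixed known $k$, fixed unknown $p,q$, and clusters of linear size. Robustness affects only the $\ln(1/\delta)$ requirement and not the $\ln(n/\delta)$ one. For equal clusters and large enough $k$, it is free to first order down to an explicit confidence level $\delta=n^{-c^*}$, and costly beyond it.

**3)** For unknown $k$, we prove that the radius $(p-q)/4$ cannot be improved. At that radius, $\Omega(n^2)$ queries are needed even under a promise that the answer is unique and $k\le3$. Below it, one algorithm is correct without knowing $p$, $q$, $k$ or $\eta$.

**Related Work:** Teo et al. (2026) characterize the exact two-rate model as $\delta\to0$, assuming $q<1/2<p$. Yun and Proutiere (2019) obtain optimal fixed-budget error exponents for adaptively sampled block models. Our case $\theta=0$ is a counterpart of these results, and our contribution is $\theta>0$.

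Chen et al. (2023) allow unknown error probabilities below $1/2$, and Del Pia et al. (2022) allow semi-random errors. Both have the known decision threshold $1/2$, whose absence drives our lower bounds. For the consistent oracle of Mazumdar and Saha (2017), Xia and Huang (2022) separate the cost of finding a label from the cost of verifying it. We use that idea too.

The closest work on misspecification is by Réda et al. (2021). For linear top-$m$ identification, they show that the cost depends on the deviation an algorithm must tolerate, and they match their bound as $\delta\to0$ on a fixed instance. Vallinayagam et al. (2026) study the cost of overestimating contamination in binary testing. Our lower bounds use the change of measure of Kaufmann et al. (2016), with averaging over relabelings in the spirit of Simchowitz et al. (2017) and Thuot et al. (2024). The constant $(1+\sqrt{k-1})^2$ is familiar from Gaussian best-arm identification with equal gaps (see Garivier and Kaufmann, 2016).

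## 2 PROBLEM SETTING

Let $d(x,y)$ be the KL divergence between Bernoulli distributions. Throughout, $0<\delta\le1/4$, $\ell=\ln(1/\delta)$ and $L=\ln(n/\delta)$.

**Definition 2.1** (Instance). *An instance consists of a clustering $\rho:[n]\to[k]$ and symmetric means $\alpha_{ij}\in[0,1]$. There are $k\ge2$ clusters, each with at least two items. Every query to $\{i,j\}$ returns an independent $\mathrm{Bernoulli}(\alpha_{ij})$ answer.*

A pair is *internal* if its items share a cluster, and *crossing* otherwise. Let $p_{\min},p_{\max}$ be the extreme internal means and $q_{\min},q_{\max}$ the extreme crossing means. The *gap* and the *spread* are
$$g=p_{\min}-q_{\max},\qquad w=\max\{p_{\max}-p_{\min},\ q_{\max}-q_{\min}\}.$$
For $\theta\in[0,1]$, let $\mathcal M_\theta$ contain the instances with $g>0$ and $w\le\theta(w+g)$. The last condition is equivalent to
$$p_{\max}-p_{\min}\le\theta(p_{\max}-q_{\max}),\qquad q_{\max}-q_{\min}\le\theta(p_{\min}-q_{\min}).\tag{1}$$

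For $\theta<1$, these are exactly the instances obtained from two real centres $q<p$ by perturbations of size at most $\theta(p-q)/2$. Indeed, perturbations of size $\eta$ give $w\le2\eta$ and $g\ge p-q-2\eta$. Conversely, one can take the centres $q_{\max}-w/2$ and $p_{\min}+w/2$. The class $\mathcal M_1$ requires only that internal means exceed crossing means.

An instance is *unperturbed* if all internal means equal $p$ and all crossing means equal $q$, where $0<q<p<1$. We write $\Delta=p-q$.

**Definition 2.2** (Robust algorithm). *An algorithm is $\theta$-robust if, on every instance in $\mathcal M_\theta$, it stops and returns $\rho$ up to relabeling with probability at least $1-\delta$. If it is given $k$, only instances with $k$ clusters count.*

We write $\tau$ for the number of queries.

## 3 LOWER BOUNDS

### 3.1 The Cost of Robustness

Take an unperturbed instance and move one item to another cluster. Give it mean $x$ with its old cluster and mean $y$ with its new one. The exact model forces $(x,y)=(q,p)$. A robust learner must also exclude items that are only partly moved. Condition (1) allows any $x<y$ in
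$$K_\theta(p,q)=\{(x,y):\ q\le x\le y\le p,\ \ p-y\le\theta(p-x),\ \ x-q\le\theta(y-q)\}.$$
Define
$$D_\theta=\min_{(x,y)\in K_\theta(p,q)}\max\Big\{d(p,x),\ \frac{d(q,y)}{k-1}\Big\},\qquad \sigma^2=\min\{p(1-p),q(1-q)\}.$$

**Theorem 3.1** (Lower bound). *On every unperturbed instance whose clusters have at least three items, every $\theta$-robust algorithm, even one given $k$, satisfies*
$$\mathrm E[\tau]\ \ge\ \frac{n}{2D_\theta}\ln\frac1{2.4\delta}\ \ge\ F_\theta\,\frac{\sigma^2n}{\Delta^2}\ln\frac1{2.4\delta}.$$

At $\theta=0$, the first expression is the lower bound of Gupta et al. The factor $F_\theta$ lies between $1/4$ and $2$ times $\min\{k,(1-\theta)^{-2}\}$.

The exact cost involves one more requirement. A fully moved item could be any member of its new cluster, so it must be excluded at level about $\delta/n$. A partly moved item stands out, so level $\delta$ is enough. For cluster sizes $n_1,\dots,n_k$, let $N_{rs}=N_{sr}\ge0$ represent the number of queries between clusters $r$ and $s$. Put
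$$I_{rs}(x,y)=\frac{2N_{rr}\,d(p,x)+N_{rs}\,d(q,y)}{n_r},$$
$$T^*_\theta=\min\Big\{\sum_{r\le s}N_{rs}\ :\ I_{rs}(q,p)\ge L\ \text{ and }\min_{K_\theta(p,q)}I_{rs}\ge\ell\ \text{ for all }r\ne s\Big\}.\tag{2}$$

**Theorem 3.2** (Refined lower bound). *Fix $k$, $\theta$, $0<q<p<1$ and $\beta>0$. Let $n\to\infty$ and $\delta\to0$, with all $n_r\ge\beta n$. For every $\theta$-robust algorithm, even one given $k$, the average of $\mathrm E[\tau]$ over the unperturbed instances with these parameters and sizes is at least $(1-o(1))T^*_\theta$.*

### 3.2 The Limit When $k$ Is Unknown

**Theorem 3.3** (The radius $(p-q)/4$). *Let $n\ge9$, and suppose that $k$ is not given.*

*(a) No algorithm is $1/2$-robust.*

*(b) Consider the instances in $\mathcal M_{1/2}$ with $k\le3$ whose means admit only one clustering with positive gap. If an algorithm solves each of them within $T$ queries with probability at least $3/4$, then $T\ge\binom{\lfloor n/3\rfloor}{2}$.*

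*(c) For each $\gamma\in(0,1/4]$, there is an instance with $g\ge1/4$ and $g-w=\gamma$ on which every algorithm that is $\theta$-robust for all $\theta<1/2$ has $\mathrm E[\tau]\ge\frac1{3\gamma^2}\ln\frac1{2.4\delta}$.*

Appendix A proves the three theorems.

## 4 ALGORITHMS

An *$(\epsilon,\zeta)$-estimate* of a mean is the average of $\lceil\ln(2/\zeta)/(2\epsilon^2)\rceil$ fresh answers. By Hoeffding's inequality, it is *accurate*, meaning within $\epsilon$ of the mean, with probability at least $1-\zeta$.

### 4.1 `FarthestFirst` for Known $k$

This routine adds a stopping certificate to the traversal of Gonzalez (1985). Round $j=1,2,\dots$ uses fresh $(2^{-j},\delta/(2nkj^2))$-estimates.

1. Choose $k$ anchors in turn, estimating the pairs between each new anchor and all non-anchors. The first anchor is arbitrary. Each later one minimizes its largest estimate with the earlier anchors.
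2. Attach each non-anchor to the anchor with which it has the largest estimate.
3. Return these $k$ groups if the estimate of every attaching pair exceeds that of every non-attaching estimated pair by more than $2\cdot2^{-j}$.

### 4.2 `AuditCluster` for Known $k$

This algorithm finds approximate clusters cheaply and audits them according to (2). It inspects every item that fails the audit. If an inspected item does not fit the two-rate model, it *aborts* and runs `FarthestFirst` with confidence parameter $\delta/4$. Catching a single partly moved item therefore protects against all of them.

Set $\epsilon=(\ln n)^{-1/10}$ and $\lambda=1/\ln\ln n$. For $n$ below a constant $n_0(k)$, abort at once. To *measure* a mean is to average $\lceil8L/\epsilon^2\rceil$ fresh answers. Distances between vectors are in the maximum norm.

1. **Pilot.** Choose $\lceil\ln n\rceil$ distinct random items and measure all their pairs. Let $\hat p$ and $\hat q$ be the largest and smallest measurements. Among these items, choose anchors $a_1,\dots,a_k$ whose pairwise measurements are at most $\hat q+\epsilon$. Abort if this is impossible or if $\min\{\hat q,\hat p-\hat q,1-\hat p\}<\lambda$. The *template* $\mathbf t_r\in\mathbb R^k$ has $\hat p$ in coordinate $r$ and $\hat q$ elsewhere.

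2. **Blocks.** Query each non-anchor $\lceil\lambda L\rceil$ times with each anchor. Put it in block $B_r$ if its vector of averages is within $\epsilon$ of $\mathbf t_r$. Abort if some $|B_r|<\lambda n$.

3. **Audit.** Let $\hat N$ solve (2) with $\hat p,\hat q,|B_r|$ in place of $p,q,n_r$, keeping $L$ and $\ell$. For each $r\le s$, query $\lceil\hat N_{rs}+2\lambda nL\rceil$ independent uniform pairs of distinct items, one from $B_r$ and one from $B_s$. Set
$$m_{rr}=\Big\lceil\frac{2\hat N_{rr}}{|B_r|}+\lambda L\Big\rceil,\qquad m_{rs}=\Big\lceil\frac{\hat N_{rs}}{|B_r|}+\lambda L\Big\rceil\quad(s\ne r).$$
An item of $B_r$ *passes* if it has at least $m_{rs}$ answers with $B_s$ for every $s$, and the averages of its first $m_{rs}$ answers form a vector within $\epsilon$ of $\mathbf t_r$. It then receives label $r$.

4. **Inspection.** Let $\mu_i(s)$ be the average of $\alpha_{ij}$ over $j\in B_s\setminus\{i\}$. For every unlabeled item $i$, measure each $\mu_i(s)$, using a fresh uniform partner for each query. Give $i$ label $s$ if the resulting vector is within $2\epsilon$ of $\mathbf t_s$. Abort if there is no such $s$.

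### 4.3 `MidCluster` for Unknown $k$

1. Fix an item $a$. For $j=1,2,\dots$, take $(2^{-j},\delta/(6nj^2))$-estimates of all pairs containing $a$, until the largest and smallest differ by at least $22\cdot2^{-j}$. Let $h$ be the final $2^{-j}$. Let $e_+,e_-$ be the two extreme pairs, and $\hat c$ the midpoint of their estimates.

2. Remove clusters one at a time, by taking an unassigned item and classifying its pairs with all other unassigned items. To classify a pair, take an $(h,\delta/(3n^2))$-estimate. Declare it internal above $\hat c+2h$, crossing below $\hat c-2h$, and *ambiguous* otherwise.

3. At the first ambiguous pair $e$, find the sign of $S_e=2\alpha_e-\alpha_{e_+}-\alpha_{e_-}$. To do so, take $(2^{-j},\delta/(18j^2))$-estimates of the three means for $j=1,2,\dots$, until the estimate of $S_e$ exceeds $4\cdot2^{-j}$ in absolute value. Treat *all* ambiguous pairs as internal if it is positive, and as crossing otherwise.

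## 5 ANALYSIS

Write $\Lambda(t)=\ell+\ln\ln(4/t)$. The proofs are in Appendices B and C.

**Correctness:** The first two theorems need no assumption on cluster sizes beyond Definition 2.1.

**Theorem 5.1** (`FarthestFirst` and `MidCluster`).

*(a) Given $k$, `FarthestFirst` is $1$-robust. On $\mathcal M_1$ it has $\mathrm E[\tau]=O(nk(\ln n+\Lambda(g))/g^2)$.*

*(b) `MidCluster` is $\theta$-robust for all $\theta<1/2$. If $\gamma=g-w>0$, then with probability at least $1-\delta$ it returns $\rho$ within*
$$O\Big(\frac{nk(\ln n+\Lambda(g))}{g^2}+\frac{\Lambda(\gamma)}{\gamma^2}\Big)\ \text{queries}.$$

Approaching the critical radius thus costs only an additive term that does not depend on $n$. By Theorem 3.3(c), this term is optimal up to the iterated logarithm.

**Theorem 5.2** (Correctness of `AuditCluster`). *Given $k$ and $\theta\in[0,1]$, `AuditCluster` is $\theta$-robust.*

**Sample Complexity:** On unperturbed instances, only the audit has a first-order cost.

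**Theorem 5.3** (Sample complexity of `AuditCluster`). *Fix $k$, $\theta$, $0<q<p<1$ and $\beta>0$. On unperturbed instances with all $n_r\ge\beta n$, `AuditCluster` has $\mathrm E[\tau]\le(1+o(1))T^*_\theta$ as $n\to\infty$, uniformly in $\delta$.*

Together with Theorem 3.2, this identifies $T^*_\theta/T^*_0$ as the first-order price of robustness.

**Corollary 5.4** (Equal clusters). *In the setting of Theorem 3.2, let all $n_r=n/k$.*

*(a) Suppose $d(p,q)>d(q,p)/(k-1)$ and $\delta=n^{-c}$ with $c>0$. Then $T^*_0=nL/(2d(p,q))$. The ratio $T^*_\theta/T^*_0$ does not depend on $n$, and it equals $1$ if and only if*
$$\frac{c}{1+c}\le\frac{d(p,q+\theta\Delta)}{d(p,q)}.$$

*(b) If $\ell/\ln n\to\infty$, then $T^*_\theta=(1+o(1))\,n\ell/(2D_\theta)$. The limiting price $D_0/D_\theta$ tends to $F_\theta$ as $p\downarrow q$.*

For example, the misspecification experiment of Gupta et al. uses $p=0.7$ and $q=0.3$. With a known number $k\ge3$ of equal clusters, tolerating $\eta=0.1$ is free to first order exactly when $c\le c^*\approx0.32$.

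**Remark 5.1** (The missing factor $k$). Gupta et al. (Remark 5.2) note a gap of order $k$ between their bounds, and expect that the lower bound can be strengthened. For $1$-robust algorithms, the factor $k$ is necessary. Let $p,q\in[1/4,3/4]$ and $\delta\le\Delta/n$, with clusters of at least three items. Theorems 3.1 and 5.1(a) give optimal cost $\Theta(nk\ell/\Delta^2)$ for every known $k$, which is the order of their upper bound. At $\theta=0$, Corollary 5.4(b) has no such extra factor.

**Remark 5.2** (Penalty for not knowing $p$ and $q$). A learner given $k$, $p$ and $q$ can tolerate all perturbations smaller than $\Delta/2$, while spending at most $(8+o(1))n\ell/\Delta^2$ queries on the unperturbed instance as $\delta\to0$ (Appendix B.2). Under the assumptions of Theorem 3.1, withholding $p$ and $q$ therefore costs a factor of at least $\sigma^2F_\theta/8$ in this limit. This is $\Omega(\sigma^2k)$ when $\theta\ge1-k^{-1/2}$.

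## 6 CONCLUSION

For worst-case perturbations and unknown $k$, the radius $(p-q)/4$ observed by Gupta et al. is the exact limit. Knowing $k$ doubles it, at a cost on unperturbed instances that program (2) describes to first order.

The matching constant requires fixed parameters, known $k$ and clusters of linear size. `AuditCluster` converges very slowly, and is meant to prove tightness rather than for practical use. The leading constant for unknown $k$ remains open, as does the instance-optimal cost when perturbations are actually present.

## A DETAILS OF THE LOWER BOUNDS

Let $\alpha,\alpha'$ have entries in $(0,1)$, and let $\tau_e$ count the queries to pair $e$. For an almost surely finite stopping time and an event $E$ determined at that time, Lemma 1 of Kaufmann et al. (2016) gives
$$\sum_e\mathrm E_\alpha[\tau_e]\,d(\alpha_e,\alpha'_e)\ge d(\mathrm P_\alpha(E),\mathrm P_{\alpha'}(E)).\tag{3}$$
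We use events of the form "the algorithm stops and returns $\rho$". For these, truncating at time $t$ and letting $t\to\infty$ removes the finiteness assumption. We also use $d(1-\delta,\delta)\ge\ln\frac1{2.4\delta}$, from the same paper.

### A.1 Proof of Theorem 3.1

Let $T_i(s)$ be the expected number of queries that pair item $i$ with cluster $s$. Fix $i$ in cluster $r$, a cluster $s\ne r$, and $(x,y)\in K_\theta(p,q)$ with $x<y$. Move $i$ to cluster $s$. Change its means to $x$ with its old cluster and to $y$ with its new one.

The new instance has $k$ clusters of size at least two. Its internal means are $\{y,p\}$ and its crossing means are $\{q,x\}$, so it lies in $\mathcal M_\theta$ by (1). Hence (3) gives
$$T_i(r)\,d(p,x)+T_i(s)\,d(q,y)\ge\ln\frac1{2.4\delta}.\tag{4}$$
Points with $x=y$ occur only for $\theta=1$, and satisfy (4) by continuity.

Take $(x,y)$ attaining $D_\theta$ and average (4) over $s\ne r$. This gives $D_\theta\sum_{s=1}^kT_i(s)\ge\ln\frac1{2.4\delta}$. Summing over $i$ counts each query twice, which proves the first inequality.

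For the second, put $u=(p-x)/\Delta$ and $v=(y-q)/\Delta$. The set $K_\theta$ becomes
$$u,v\in[0,1],\qquad u+\theta v\ge1,\qquad v+\theta u\ge1.$$
If $t=\max\{u,v/\sqrt{k-1}\}$, then $1\le t+\theta\min\{1,t\sqrt{k-1}\}$, so $t\ge F_\theta^{-1/2}$. Equality holds at $u=F_\theta^{-1/2}$ and $v=\min\{1,u\sqrt{k-1}\}$. This point is feasible because $u+\theta v\ge1$ and $v\ge u$.

Finally, $d(a,b)=\int_a^b\frac{z-a}{z(1-z)}\,dz$. With $\bar\sigma^2=\max_{z\in[q,p]}z(1-z)$, we obtain
$$\frac{\Delta^2}{2\bar\sigma^2F_\theta}\le D_\theta\le\frac{\Delta^2}{2\sigma^2F_\theta}.\qquad\square\tag{5}$$

### A.2 Proof of Theorem 3.2

Draw $\rho$ uniformly among labelings with sizes $n_1,\dots,n_k$. Let $N_{rs}$ be the expected number of queries between clusters $r$ and $s$, which we may assume finite. Averaging (4) over $\rho$ and over $i$ in cluster $r$ gives $I_{rs}\ge\ln\frac1{2.4\delta}=(1-o(1))\ell$ on $K_\theta(p,q)$.

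Now fix $r\ne s$. Draw $i$ uniformly from cluster $r$ and move it to cluster $s$, obtaining an unperturbed instance with clustering $\rho'$. Given $\rho'$, the item $i$ is uniform among the $n_s+1$ members of cluster $s$. These choices give distinct partitions $\rho$, all incorrect for $\rho'$. Therefore the average of $\mathrm P_{\rho'}(\text{return }\rho)$ is at most $\delta/(n_s+1)$, while the average of $\mathrm P_\rho(\text{return }\rho)$ is at least $1-\delta$.

Average (3), using joint convexity of $d$ and $d(a,b)\ge a\ln(1/b)-\ln2$. We get
$$I_{rs}(q,p)\ge(1-\delta)\ln\frac{n_s+1}{\delta}-\ln2=(1-o(1))L.$$
Thus $(1+o(1))N$ is feasible in (2). $\square$

### A.3 Proof of Theorem 3.3

Split the items into groups $G_1,G_2,G_3$ of size at least $\lfloor n/3\rfloor$. Let $\alpha^t$ equal $3/4$ inside each group, $1/2+t$ between $G_1$ and $G_2$, and $1/4$ elsewhere. Call $\{G_1,G_2,G_3\}$ the *fine* clustering and $\{G_1\cup G_2,G_3\}$ the *coarse* one.

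(a) Under $\alpha^0$, both clusterings have $w=g=1/4$. They give two instances of $\mathcal M_{1/2}$ with the same oracle.

(b) Truncate the algorithm at $T$ queries and run it on $\alpha^0$. One of the two clusterings is returned with probability at most $1/2$.

- If it is the coarse one, take the pair inside $G_1$ with the fewest expected queries, and lower its mean to $1/2$.
- If it is the fine one, take the pair between $G_1$ and $G_2$ with the fewest expected queries, and lower its mean to $1/4$.

In either case, that clustering still has $w=g=1/4$. It is now the only one with positive gap. Indeed, the internal pairs must be those with mean at least $1/2$, or those with mean at least $3/4$. The competing set contains a clique on at least three items with one edge deleted, so it is not transitive.

The changed pair has divergence $d(3/4,1/2)$ or $d(1/2,1/4)$. Both are at most $d(1/2,3/4)$, while the right side of (3) is at least $d(1/2,3/4)$. So the changed pair has at least one expected query under $\alpha^0$. It was the least queried of at least $\binom{\lfloor n/3\rfloor}2$ pairs.

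(c) Let $t=\gamma/2$. The coarse clustering under $\alpha^t$ and the fine one under $\alpha^{-t}$ both have $g=1/4+t$ and $w=1/4-t$. Each query contributes at most $d(\frac12+t,\frac12-t)=\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to (3). $\square$

## B DETAILS OF `FarthestFirst` AND `MidCluster`

### B.1 Proof of Theorem 5.1

(a) All estimates in round $j$ are accurate except with probability $\delta/(2j^2)$. These probabilities sum to less than $\delta$.

Suppose an accurate round stops. Then every attaching pair has a larger mean than every non-attaching estimated pair. If one of the latter were internal, all attaching pairs would be internal too. Internal pairs would then connect the items into at most $k-1$ components, which is impossible. So the anchors lie in distinct clusters, and each non-anchor lies outside the clusters of all anchors but its own. The output is correct.

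If $4\cdot2^{-j}<g$, then in an accurate round every internal estimate exceeds every crossing estimate by more than $2\cdot2^{-j}$. Each new anchor then comes from a new cluster, and the round stops. Round $j$ costs $O(nk4^j\ln(nj/\delta))$. Each round with $4\cdot2^{-j}<g$ fails to stop with conditional probability at most $1/8$. Summing over the rounds gives the bound.

(b) With probability at least $1-\delta$, all estimates are accurate. Assume this.

Since $w<g$, all means lie in an interval of length less than $3g$. When Step 1 ends, $22h\le3g+2h$, so $g>6h$. The item $a$ belongs to both an internal and a crossing pair. So Step 1 ends once $24\cdot2^{-j}\le g$, which gives $h\ge g/48$. Also $\alpha_{e_+}\ge p_{\min}-2h>q_{\max}$, so $e_+$ is internal. Likewise, $e_-$ is crossing.

For an internal pair $e$,
$$S_e=(\alpha_e-\alpha_{e_-})-(\alpha_{e_+}-\alpha_e)\ge g-w=\gamma.$$
For a crossing pair, $S_e\le-\gamma$. Since $\hat c$ is within $h$ of $(\alpha_{e_+}+\alpha_{e_-})/2$, every unambiguous pair is classified correctly.

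Ambiguous pairs have means within $3h$ of $\hat c$. Any two of these means differ by at most $6h<g$, so the pairs all have the same type. Step 3 finds that type, and ends once $8\cdot2^{-j}<\gamma$. At most $nk$ pairs are classified, and adding the costs of the three steps gives the bound. $\square$

### B.2 Proof of Remark 5.2

Run `FarthestFirst` with confidence parameter $1/\ell$. Query each attaching pair $\lceil8\ln(2/\delta)/\Delta^2\rceil$ more times. Accept if all these averages are at least $p-\Delta/4$. Otherwise, run `FarthestFirst` with parameter $\delta/2$.

An incorrect candidate with $k$ groups has a crossing attaching pair. Its mean is below $p-\Delta/2$, so the candidate is accepted with probability at most $\delta/2$.

On the unperturbed instance, rejection has probability at most $1/\ell+n\delta/2$. As $\delta\to0$ with the instance fixed, both calls to `FarthestFirst` therefore contribute $o(\ell)$ expected queries. $\square$

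## C DETAILS OF `AuditCluster`

### C.1 Two Lemmas

**Lemma C.1.**

*(i) On $K_\theta(p,q)$, we have $d(p,x)+d(q,y)\ge\Delta^2$. Hence $T^*_\theta\le k^2nL/\Delta^2$.*

*(ii) The affine map sending $q,p$ to $q'<p'$ maps $K_\theta(p,q)$ onto $K_\theta(p',q')$. It moves each coordinate by at most $\max\{|p-p'|,|q-q'|\}$.*

*(iii) If an instance in $\mathcal M_\theta$ has an internal mean $P$ and a crossing mean $Q$, then $(q_{\max},p_{\min})\in K_\theta(P,Q)$.*

*Proof.* For (i), use Pinsker's inequality and $(p-x)+(y-q)\ge\Delta$. It follows that $N_{rs}\equiv nL/\Delta^2$ is feasible. For (ii), the defining inequalities are invariant under increasing affine maps, and the displacement is largest at an endpoint. For (iii), write (1) as
$$(1-\theta)p_{\max}+\theta q_{\max}\le p_{\min},\qquad q_{\max}\le(1-\theta)q_{\min}+\theta p_{\min}.$$
These remain true with $P$ in place of $p_{\max}$ and $Q$ in place of $q_{\min}$. $\square$

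The next lemma will show that a small cluster missed by the pilot is no harder to detect than a partly moved item.

**Lemma C.2.** *Let $0<z\le q<p<1$ and $t_0=(p-q)/(p-z)$. Then $d(q,z)\ge d(q,p-t_0(p-q))$.*

*Proof.* For $t\in[t_0,1]$, let $z_t=p-\Delta/t$ and $y_t=p-t\Delta$. Both equal $q$ at $t=1$, and
$$-\frac{\partial}{\partial t}d(q,z_t)=\frac{\Delta^2(1-t)}{t^3z_t(1-z_t)},\qquad-\frac{\partial}{\partial t}d(q,y_t)=\frac{\Delta^2(1-t)}{y_t(1-y_t)}.$$
The first expression is at least the second, because $y_t\ge z_t$ and $1-y_t=1-p+t\Delta\ge t^2(1-z_t)$. Integrate from $t_0$ to $1$. $\square$

### C.2 Proof of Theorem 5.2

Fix an instance in $\mathcal M_\theta$ with $k$ clusters. Every use of "large $n$" in this proof depends only on $k$, and these uses define $n_0(k)$. We allow error $\delta/4$ for each of the fallback, the measurements, Step 2 and the audit.

**Good events.** There are at most $2n^2$ measurements. Each errs by more than $\epsilon/2$ with probability at most $2e^{-4L}$. So all are accurate to $\epsilon/2$, except with probability $4\delta^4/n^2\le\delta/4$.

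Call an item *bad* if one of its Step 2 averages is more than $\epsilon$ from its mean. Given the pilot, items are bad independently, each with probability at most $2ke^{-2\epsilon^2\lambda L}$. The probability of more than $\epsilon\lambda n/2$ bad items is at most
$$2^n\big(2ke^{-2\epsilon^2\lambda L}\big)^{\epsilon\lambda n/2}\le\exp\big(n\ln(4k)-n\epsilon^3\lambda^2L\big)\le\delta/4$$
for large $n$.

Condition on outcomes of Steps 1 and 2 with an accurate pilot, at most $\epsilon\lambda n/2$ bad items, and no abort. Write $\hat K=K_\theta(\hat p,\hat q)$ and $\hat\Delta=\hat p-\hat q$. Let $\hat I_{rs}$ be the constraint functions at $\hat N$.

**The blocks are nearly pure.** Let $i\in B_r$ not be bad. Then $|\alpha_{ia_r}-\hat p|\le2\epsilon$. Its pairs with the other anchors, and all pairs of anchors, have mean at most $\hat q+2\epsilon$.

If one of these low pairs is internal, then so is $\{i,a_r\}$, whose mean is larger. Otherwise the anchors occupy all $k$ clusters, and $i$ lies in none of them except that of $a_r$. In both cases, $i$ shares a cluster with $a_r$.

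In particular, some internal mean $P$ satisfies $|P-\hat p|\le2\epsilon$. Also, at most an $\epsilon$ fraction of any $B_s\setminus\{i\}$ is bad. So for every item $i$,
$$\mu_i(s)\ge p_{\min}-\epsilon\ \text{ if }\rho(i)=\rho(a_s),\qquad\mu_i(s)\le q_{\max}+\epsilon\ \text{ otherwise}.\tag{6}$$

**The probability of passing.** Fix $i\in B_r$, $s\ne r$ and $(x,y)\in\hat K$. Condition on which audit draws contain $i$, and assume that there are enough of them, since otherwise $i$ does not pass. Its answers are then independent, and those with $B_s$ are $\mathrm{Bernoulli}(\mu_i(s))$. Let $X_s$ be the average of the first $m_{rs}$ of them, and define $X_r$ likewise.

The partial derivatives of $d$ are $O(1/\lambda)$ on $[\lambda/2,1-\lambda/2]^2$. Put $\xi=C\epsilon/\lambda^2$ for a large absolute constant $C$. Chernoff's bound gives
$$\mu_i(r)\le x+3\epsilon\ \Longrightarrow\ \mathrm P(|X_r-\hat p|\le\epsilon)\le e^{-m_{rr}(d(\hat p,x)-\xi)},\tag{7}$$
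$$\mu_i(s)\ge y-3\epsilon\ \Longrightarrow\ \mathrm P(|X_s-\hat q|\le\epsilon)\le e^{-m_{rs}(d(\hat q,y)-\xi)}.\tag{8}$$
Indeed, the Chernoff exponent in (7) is at least $d(\hat p-\epsilon,\min\{x+3\epsilon,\hat p-\epsilon\})$, whose arguments are within $3\epsilon$ of $(\hat p,x)$. The bound (8) is symmetric.

By Lemma C.1(i), $m_{rr}$ and $m_{rs}$ are $O(k^2L/\lambda^3)$, and their padding terms $\lambda L$ add at least $\lambda^3L$ to the combined exponent. Whenever the conclusions of (7) and (8) both hold, we therefore have, for large $n$,
$$\mathrm P(i\text{ passes})\le\exp\big(-\hat I_{rs}(x,y)-\lambda^3L+O(k^2\epsilon L/\lambda^5)\big)\le\tfrac14e^{-\hat I_{rs}(x,y)}.\tag{9}$$
This is at most $\delta/4$. At $(x,y)=(\hat q,\hat p)$, it is at most $\delta/(4n)$.

Call $i$ *regular* if $\mu_i$ is within $3\epsilon$ of a template. An accurate inspection of an irregular item causes an abort.

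**Case 1: the anchors lie in distinct clusters.** Name the clusters so that $\rho(a_r)=r$. If $\mu_i$ is within $3\epsilon$ of $\mathbf t_s$, then $\rho(i)=s$. Otherwise (6) would give $\hat p-4\epsilon\le q_{\max}<p_{\min}\le\hat q+4\epsilon$, contradicting $\hat\Delta\ge\lambda$. Thus accurate inspections never assign a wrong label.

It remains to consider *misplaced* items, meaning $i\in B_r$ with $\rho(i)=s\ne r$. If all of them are regular, each satisfies the hypotheses of (7) and (8) at $(\hat q,\hat p)$. By (9), the probability that any of them passes is at most $\delta/4$.

Otherwise, fix one irregular misplaced item. The crossing pair $\{a_1,a_2\}$ has a mean $Q$ within $2\epsilon$ of $\hat q$. By Lemma C.1(iii) and (ii), some $(x,y)\in\hat K$ is within $2\epsilon$ of $(q_{\max},p_{\min})$. By (6), the hypotheses of (7) and (8) hold at this point. So this item passes with probability at most $\delta/4$. If it does not pass, its accurate inspection causes an abort.

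**Case 2: two anchors share a cluster.** Then $p_{\min}\le\hat q+2\epsilon$, and some cluster contains no anchor. Fix an item $i$ in that cluster. By (6), $\mu_i(s)\le q_{\max}+\epsilon\le\hat q+3\epsilon$ for every $s$, so $i$ is irregular. It suffices to show that it passes with probability at most $\delta/4$. We may assume that it lies in a block $B_r$.

Take any $s\ne r$ and the point $(x,y)=(\hat q,\hat p-\theta\hat\Delta)\in\hat K$. The hypothesis of (7) holds. We prove the conclusion of (8) through the opposite tail. Put
$$p'=\hat p-\epsilon,\quad q'=\hat q-\epsilon,\quad z=\min\{q_{\max}+\epsilon,q'\},\quad t_0=\hat\Delta/(p'-z).$$
By Lemma C.1(iii),
$$\hat\Delta\le P-p_{\min}+4\epsilon\le\theta(P-q_{\max})+4\epsilon\le\theta(p'-z)+8\epsilon.$$
Since $p'-z\ge\lambda$, we get $t_0\le\theta+8\epsilon/\lambda$. Hence $y'=p'-t_0\hat\Delta$ satisfies $y'\ge q'$ and $y'\ge y-9\epsilon/\lambda$.

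Chernoff's bound gives $\mathrm P(X_s\ge q')\le e^{-m_{rs}d(q',z)}$. By Lemma C.2,
$$d(q',z)\ge d(q',y')\ge d(q',\min\{y',y\})\ge d(\hat q,y)-\xi.$$
This is the conclusion of (8), so (9) applies.

In each case the audit contributes error at most $\delta/4$. The fallback stops almost surely, and the total error is at most $\delta$. $\square$

### C.3 Proof of Theorem 5.3

Constants may now depend on $k,p,q,\beta$. Call a probability *negligible* if it is $O(\epsilon^c)$ for every $c$, uniformly in $\delta$. The first constraint in (2) and Lemma C.1(i) give $T^*_\theta=\Theta(nL)$. Steps 1 and 2 cost $o(nL)$, and Steps 3 and 4 never cost more than $O(nL/\epsilon^2)$.

**Pilot and blocks.** Except with negligible probability, the pilot is accurate and meets every cluster. Then $\hat p,\hat q$ are within $\epsilon/2$ of $p,q$, and the anchors exist and lie in distinct clusters. Name the blocks accordingly. Each non-anchor misses its correct block with probability at most $2ke^{-\epsilon^2\lambda L/2}$.

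Let $\mathcal H$ be the event that the pilot succeeds in this way and at most $\epsilon^3n$ items are outside their correct blocks. By Markov's inequality, $\mathrm P(\mathcal H^c)$ is negligible. On $\mathcal H$, we have $|B_r|=(1+O(\epsilon^3))n_r$, and every $\mu_i$ is within $3\epsilon/4$ of $\mathbf t_{\rho(i)}$.

**Audit.** Let $N^*$ be optimal in (2). On $\mathcal H$, Lemma C.1(ii) shows that $N^*$ violates the estimated constraints by at most $O(\epsilon L)$. Adding $\lambda nL$ to every entry raises each constraint by $\Omega(\lambda L)$, by Lemma C.1(i), and so restores feasibility. The audit therefore costs at most $T^*_\theta+O(\lambda nL)$.

**Inspection.** On $\mathcal H$, consider a correctly placed item of $B_r$. Its number of answers with $B_s$ is binomial, with mean $O(L)$ and at least $m_{rs}+\lambda L-1$. It has too few answers with probability $e^{-\Omega(\lambda^2L)}$. Given enough answers, one of its averages deviates from its mean by more than $\epsilon/4$ with probability at most $2ke^{-\epsilon^2\lambda L/8}$. So $O(\epsilon^3n)$ items are inspected in expectation, at a total cost of $O(\epsilon nL)$.

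**Fallback.** On $\mathcal H$, accurate inspections cause no abort. Thus aborts have negligible probability. By Theorem 5.1(a), the fallback costs $O(nL)$ in expectation. Its contribution, and that of Steps 3 and 4 on $\mathcal H^c$, are both $o(nL)$. $\square$

### C.4 Proof of Corollary 5.4

Program (2) is convex and invariant under permutations of equal clusters. We may therefore take $2N_{rr}/n_r=a$ and $N_{rs}/n_r=b$ for all $r\ne s$. The program becomes: minimize $\frac n2(a+(k-1)b)$ over $a,b\ge0$, subject to
$$a\,d(p,q)+b\,d(q,p)\ge L,\qquad\min_{K_\theta}\big[a\,d(p,x)+b\,d(q,y)\big]\ge\ell.$$

(a) Both right sides are proportional to $\ln n$, so the ratio does not depend on $n$. At $\theta=0$ the second constraint is redundant, and the unique optimum is $(a,b)=(L/d(p,q),0)$. Hence $T^*_\theta=T^*_0$ exactly when this point is feasible for $\theta$. The largest $x$ in $K_\theta$ is $q+\theta\Delta$, attained at $y=p$. Feasibility thus means $L\,d(p,q+\theta\Delta)/d(p,q)\ge\ell$, and $\ell/L=c/(1+c)$.

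(b) We have $L=(1+o(1))\ell$ and $(q,p)\in K_\theta$. Dropping the first constraint therefore changes the value by a factor $1+o(1)$. The set $K_\theta$ is compact and convex, and $d$ is convex, so the minimax theorem gives
$$\max_{\omega\in[0,1]}\ \min_{K_\theta}\Big[\omega\,d(p,x)+(1-\omega)\frac{d(q,y)}{k-1}\Big]=D_\theta.$$
The remaining program has value $n\ell/(2D_\theta)$. The limit as $p\downarrow q$ follows from (5), because $\bar\sigma^2/\sigma^2\to1$ and $F_0=1$. $\square$
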